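\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{ptk}{Assumption PT($k$)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Difference-in-differences when bad controls respond to past outcomes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies staggered difference-in-differences designs in which a covariate needed for parallel trends is affected both by the treatment and by past outcomes. Caetano, Callaway, Payne, and Sant'Anna (2026) identify group-time average treatment effects without the second channel and leave the case with feedback open. I first show that their parallel trends assumption does not deliver point identification under feedback, and I derive sharp bounds. I then prove an identification theorem that contains theirs and allows nonparametric feedback from the whole outcome history. Parallel trends of order $k$, a restriction on cumulants, handles feedback of polynomial degree $k$. Their theorem is the case $k=0$. The case $k=\infty$ handles feedback of any form and holds in a nonparametric model with additive fixed effects. A converse shows that the match between order and degree is exact, so that no finite order suffices for probit or logit feedback. Finally, for bounded outcomes and probit-type feedback, I construct a $\sqrt n$-asymptotically normal estimator that needs no condition on the zeros of characteristic functions.
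\end{abstract}

\section{Introduction}

This paper concerns difference-in-differences with a covariate that (i) matters for the path of untreated outcomes, (ii) is changed by the treatment, and (iii) responds to earlier outcomes. The first two features make the covariate a ``bad control.'' The third is usually called feedback. Occupation in a study of job displacement plausibly has all three. It predicts earnings growth, displacement changes it, and workers change occupation after a year of poor earnings.

Caetano, Callaway, Payne, and Sant'Anna (2026), henceforth CCPS, deal with the first two features. They recover the counterfactual distribution of the bad control from an unconfoundedness assumption and then average untreated trends over it. In their most general result (their Theorem 3), the transitions of the bad control must be comparable across groups given its own lag and baseline variables. Their Remark 5 observes that it is arguably more natural to condition on the most recent untreated outcome, and leaves that case unresolved. The difficulty is circular. The counterfactual outcome depends on the counterfactual covariate, which depends on an earlier counterfactual outcome.

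I begin with the question as CCPS pose it. Under their parallel trends and dimension reduction assumptions, the effect is identified in the adoption period, and in all periods if the outcome is binary. With three outcome values, identification can fail in every later period. For discrete covariates, I obtain sharp bounds from a backward recursion.

The main result, Theorem \ref{thm:main}, restores point identification. I reweight the population so that the bad control no longer responds to outcomes, impose parallel trends in that population, and then undo the reweighting. The last step requires more than equal mean trends, and how much more depends on the shape of the feedback. If the weight being undone is a polynomial of degree $k$ in past outcomes, equality of certain cumulants through order $k+1$ is enough. Without feedback the weight is constant, and the result is Theorem 3 of CCPS. With all cumulants, the feedback can have any form. The theorem needs only one pre-treatment period. It places no functional form on the effect of the bad control, and it leaves treatment effects and serial dependence unrestricted. Theorem \ref{thm:sharp} shows that the degree condition and the accompanying error bound cannot be improved.

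Section \ref{sec:setup} sets out the framework. Section \ref{sec:old} examines the original parallel trends assumption under feedback. Section \ref{sec:new} contains the main theorem and its converse. Section \ref{sec:est} treats estimation, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

\subsubsection*{Related Literature}

Apart from CCPS, the closest paper is Botosaru and Liu (2026). Under a homogeneous feedback condition taken from Bonhomme (2025), they divide the likelihood by the feedback factor and identify an event study model. My first step is the same device, which goes back to Robins (1986) and Robins, Hern\'an, and Brumback (2000). Their theorem concerns a linear outcome equation with a common covariate coefficient, conditionally independent errors, autoregressive treatment effects, and nonvanishing characteristic functions. I need none of these. They, in turn, include a lagged outcome in the outcome equation and separate direct from indirect effects, which I do not attempt. Ban, Chen, and K\'edagni (2026) also combine mediators and lagged outcomes, but the mediator in their leading model does not respond to past outcomes. Renson et al.\ (2023), Shahn et al.\ (2022), and Dukes et al.\ (2026) condition parallel trends on covariates realized before each treatment decision.

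The ratio of generating functions used below is a multi-period relative of the characteristic function formula of Bonhomme and Sauder (2011). Schindl et al.\ (2026) propose a different family of assumptions between mean and distributional parallel trends, based on L-moments. Those papers aim at distributional parameters. Here higher-order restrictions are needed even for the average effect.

Three technical ideas are borrowed. The converse uses the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski, and Spokoiny (1999). The estimator follows the linear functional strategy from deconvolution; see Belomestny and Goldenshluger (2021), who also avoid zeros by moving into the complex plane. Solvability of convolution equations in entire functions is classical (Malgrange 1956), and the averaging that makes my solution continuous is modeled on H\"ormander (1983, Section 7.3).

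\section{Setup}\label{sec:setup}

\subsubsection*{Notation}

There are $T$ periods. A unit is first treated in period $G\in\{2,\dots,T\}\cup\{\infty\}$. Its outcome and bad control are $Y_s$ and $X_s$, with untreated potential values $Y_s(0)$ and $X_s(0)$, and potential values $Y_s(g)$ and $X_s(g)$ under adoption in period $g$. Bold letters denote paths, and $\Delta Y_s(0):=Y_s(0)-Y_{s-1}(0)$. As in CCPS, the baseline covariates $Z$ enter parallel trends, and $W$ contains further baseline confounders of the bad control. All variables are Euclidean and outcomes are integrable. Write $C:=(\X(0),Z)$.

\begin{assumption}[Sampling and No Anticipation]\label{as:samp}
The data are i.i.d.\ draws of $(\mathbf Y,\X,W,Z,G)$. The pair $(X_s,Y_s)$ equals $(X_s(0),Y_s(0))$ for $s<G$ and $(X_s(G),Y_s(G))$ for $s\ge G$.
\end{assumption}

Fix a group $g<\infty$ of positive probability and a period $t\ge g$. The target is $\ATT(g,t):=\E[Y_t(g)-Y_t(0)\mid G=g]$. With $L:=Y_t(0)-Y_{g-1}(0)$,
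\begin{equation}\label{eq:att}
\ATT(g,t)=\E[Y_t-Y_{g-1}\mid G=g]-\tau,\qquad \tau:=\E[L\mid G=g].
\end{equation}
The problem is therefore to identify $\tau$.

Let $\mathcal F\subseteq\{1,\dots,T-1\}$ be the periods whose outcomes may feed back into the bad control. This set is either empty or contains $g-1$. The leading cases are \emph{no feedback}, $\mathcal F=\emptyset$, and \emph{full feedback}, $\mathcal F=\{1,\dots,T-1\}$. Define
\[
V:=\big(W,(Y_r(0))_{r\in\mathcal F}\big)\in\mathbb R^d,\qquad
H_s:=\big(\X_{1:s}(0),(Y_r(0))_{r\in\mathcal F,\,r\le s},W,Z\big).
\]

\begin{assumption}[Covariate Unconfoundedness with Feedback]\label{as:unc}
For $s=2,\dots,T$,
\[
X_s(0)\ind G\mid H_{s-1}.
\]
\end{assumption}

Assumption \ref{as:unc} says that, without treatment, units with the same history would draw their next covariate value from the same law in every group. Call this law $K_s(\cdot\mid H_{s-1})$. Next, let $K_s^*(\cdot\mid\X_{1:s-1}(0),W,Z)$ be a reference law that ignores outcomes. By default it is the law of $X_s$ given $(\X_{1:s-1},W,Z)$ among the never treated. A kernel fixed by the researcher can also be used.

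\begin{assumption}[Overlap]\label{as:over}
Almost surely, (a) $\P(G=\infty\mid C,V)>0$, and (b) $K_s$ and $K_s^*$ are mutually absolutely continuous for $s=2,\dots,T$.
\end{assumption}

Part (a) provides comparison units. Part (b) lets past outcomes change the odds of each covariate value but not the set of possible values. With no feedback and the default reference law, Assumptions MP-1 to MP-3, MP-5, and MP-6 of CCPS imply Assumptions \ref{as:samp}--\ref{as:over}.

\section{The Original Parallel Trends Assumption under Feedback}\label{sec:old}

This section keeps the parallel trends assumption of CCPS,
\begin{equation}\tag{MP-4}\label{mp4}
\E[\Delta Y_s(0)\mid C,G]=\E[\Delta Y_s(0)\mid C]=:m_s(C),\qquad s=2,\dots,T.
\end{equation}
Their dimension reduction assumption MP-7 adds that $\E[Y_s(0)-Y_r(0)\mid C,G]$ depends on $C$ only through $(X_s(0),X_r(0),Z)$. The feedback condition in their Remark 5 is
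\begin{equation}\tag{FB}\label{fb}
X_s(0)\ind\big(G,\X_{1:s-2}(0)\big)\mid X_{s-1}(0),Y_{s-1}(0),Z,\qquad s=2,\dots,T.
\end{equation}
Condition \eqref{fb} is silent about older outcomes, so it is not nested with Assumption \ref{as:unc}. Under full feedback, both hold when $X_s(0)$ depends on the group and the past only through $(X_{s-1}(0),Y_{s-1}(0),Z)$.

\subsection{When Point Identification Survives}

\begin{proposition}\label{prop:literal}
Take full feedback, and suppose Assumptions \ref{as:samp} and \ref{as:over}(a), \eqref{mp4}, MP-7, and \eqref{fb} hold.
\begin{itemize}
\item[(a)] $\ATT(g,t)$ is identified if $t=g$ or if the outcome is binary.
\item[(b)] There is a distribution of the data, with outcomes in $\{-1,0,1\}$ and a binary bad control, at which $\ATT(g,t)$ is not identified for any $t>g$. This remains true if Assumption \ref{as:unc} is added.
\end{itemize}
\end{proposition}

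Parallel trends pins down the mean of $Y_g(0)$, while the next value of the bad control depends on its whole distribution. The mean determines the distribution only in the binary case.

\subsection{Sharp Bounds}

Given real functions $\gamma=(\gamma_2,\dots,\gamma_T)$ of $C$, set
\[
J_T^\gamma:=L+\sum_{s=2}^T\gamma_s(C)\big(\Delta Y_s(0)-m_s(C)\big).
\]
For $s=T,\dots,g$, define
\begin{equation}\label{eq:bell}
\bar J^\gamma_s:=\esssup\big(J^\gamma_s\mid H_{s-1},X_s(0),G=\infty\big),\qquad
J^\gamma_{s-1}:=\E\big[\bar J^\gamma_s\mid H_{s-1},G=\infty\big].
\end{equation}
Each step takes the most favorable outcome and then averages over the bad control. Let $P_a$ be the law of $(C,V,Y_T(0))$ given $G=a$.

\begin{proposition}\label{prop:bounds}
Take full feedback. Consider the model given by Assumptions \ref{as:samp} and \ref{as:unc}, \eqref{mp4}, and $P_g\ll P_\infty$. Suppose that, in the true population, $C$ has finite support, untreated outcomes are bounded, and also $P_\infty\ll P_g$. Then the identified set for $\tau$ is an interval with supremum
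\[
\min_\gamma\ \E[J^\gamma_{g-1}\mid G=g].
\]
Its infimum is given by the same formula with $\max_\gamma$ and essential infima.
\end{proposition}

\begin{remark}[Feedback Can Also Invalidate MP-4]\label{rem:bias}
Let $T=2$, $X_1=0$, $Y_s(0)=\eta+\beta X_s(0)+\varepsilon_s$, and $X_2(0)=Y_1+e$. Let $\varepsilon_1$, $\varepsilon_2$, $e$, and $\eta-\delta\mathbf 1\{G=2\}$ be independent standard normal variables, independent of $G$. Then $\tau=\beta\delta$. However, $\E[\Delta Y_2\mid X_2,G=\infty]=(\beta-1/3)X_2$, so the CCPS formula with $W=Y_1$ returns $(\beta-1/3)\delta$. Conditioning on $X_2(0)$ partly conditions on $\varepsilon_1$, which produces regression to the mean of the kind discussed by Daw and Hatfield (2018). Thus \eqref{mp4} fails in the simplest fixed effects model with feedback. The next section covers this model.
\end{remark}

\section{A New Approach to Bad Controls with Feedback}\label{sec:new}

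\subsection{Parallel Trends after Removing the Feedback}

Define the \emph{feedback weight} $\Lambda$ and the reweighted population $\P^*$ by
\[
\lambda_s:=\frac{dK_s}{dK_s^*}\big(X_s(0)\mid H_{s-1}\big),\qquad
\Lambda=\Lambda(V,C):=\prod_{s=2}^T\lambda_s,\qquad d\P^*:=\Lambda^{-1}d\P.
\]
Lemma \ref{lem:weight} shows that $\P^*$ is a probability measure under which the bad control follows the laws $K_s^*$. For $a\in\{g,\infty\}$, write $\E_a^*[\,\cdot\,]:=\E^*[\,\cdot\mid C,G=a]$ and
\[
M_a(\xi):=\E_a^*\big[e^{\xi'V}\big],\qquad N_{a,s}(\xi):=\E_a^*\big[\Delta Y_s(0)e^{\xi'V}\big].
\]
Let $k\in\{0,1,\dots,\infty\}$. When $k$ is finite, these expressions are read as formal power series in $\xi$ through degree $k$, so that only finitely many moments are involved.

\begin{ptk}[Parallel Trends of Order $k$]
For almost every value of $C$ in group $g$, and for $s=g,\dots,T$:
\begin{itemize}
\item[(a)] For $a\in\{g,\infty\}$, $\E_a^*[(1+|\Delta Y_s(0)|)(1+|V|)^k]<\infty$. If $k=\infty$, replace $(1+|V|)^k$ by $e^{c|V|}$ for some $c>0$.
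\item[(b)] $N_{g,s}/M_g$ and $N_{\infty,s}/M_\infty$ have the same Taylor coefficients at zero through degree $k$.
\end{itemize}
\end{ptk}

The derivatives of $N_{a,s}/M_a$ of order $j$ at zero are the joint cumulants of $\Delta Y_s(0)$ with $j$ coordinates of $V$. Hence PT(0) is conditional parallel trends under $\P^*$. PT(1) adds that the trend has the same covariance with $V$ in both groups. PT($\infty$) says that parallel trends survives when both groups are tilted by $e^{\xi'V}$ for small $\xi$. No order requires the groups to have the same distribution of outcome levels. The next result gives primitive conditions for all orders at once.

\begin{proposition}\label{prop:model}
Take full feedback, and suppose that
\[
Y_s(0)=\eta+u_s\big(\X_{1:s}(0),Z,\varepsilon\big),\qquad s=1,\dots,T,
\]
for unknown functions $u_s$, a scalar $\eta$, and a random vector $\varepsilon$. Suppose that $\varepsilon\ind(\eta,W,G)\mid X_1,Z$ and that $X_s(0)\ind(\eta,\varepsilon,G)\mid H_{s-1}$ for $s\ge2$. Then Assumption \ref{as:unc} holds. Under Assumption \ref{as:over}, PT($k$) holds for every $k\le\infty$ for which its moment condition (a) holds.
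\end{proposition}

Selection into treatment may depend on the fixed effect $\eta$ in any way. The vector $\varepsilon$ can contain random coefficients on the bad control, together with shocks for all periods that have any joint distribution. The substantive restrictions are that $\varepsilon$ is independent of $(\eta,W,G)$ given $(X_1,Z)$, and that the bad control reacts to $(\eta,\varepsilon)$ only through the recorded history.

\subsection{Identification}

Let $\bar V$ be the vector $V$ with every $Y_r(0)$, $r\ge g$, replaced by $Y_{g-1}(0)$. This freezes the outcome path at the last pre-treatment period, so $\bar V$ is observed in both groups. Define
\[
R(\xi):=\frac{\E_g^*[e^{\xi'\bar V}]}{\E_\infty^*[e^{\xi'\bar V}]}=\sum_\alpha R_\alpha\xi^\alpha,
\]
where $\alpha$ ranges over multi-indices. For a polynomial $p(v)$ of degree at most $k$, with coefficients that may depend on $C$, define
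\begin{equation}\label{eq:taup}
\mathcal Rp:=\sum_{|\alpha|\le k}R_\alpha\,\partial^\alpha p,\qquad
\tau(p):=\E^*\Big[\E_\infty^*\big[(Y_t-Y_{g-1})\,(\mathcal Rp)(V)\big]\Bigm|G=g\Big].
\end{equation}
By Lemma \ref{lem:weight}, the data determine $\Lambda$, $R$, and both expectations in \eqref{eq:taup}. In the outer expectation, $H_{g-1}$ has its observed law in group $g$ weighted by $\prod_{s=2}^{g-1}\lambda_s^{-1}$, and later values of the bad control are drawn from $K_g^*,\dots,K_T^*$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:samp}--\ref{as:over} and PT($k$) hold.
\begin{itemize}
\item[(a)] If $k=\infty$, then $\ATT(g,t)$ is identified whatever the form of the feedback:
\[
\ATT(g,t)=\E[Y_t-Y_{g-1}\mid G=g]-\E^*\Big[\int\Lambda(v,C)\,\sigma_C(dv)\Bigm|G=g\Big].
\]
Here $\sigma_C$ is the unique finite signed measure such that, for $\xi$ near zero and with absolute convergence,
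\[
\int e^{\xi'v}\sigma_C(dv)=R(\xi)\,\E_\infty^*\big[(Y_t-Y_{g-1})e^{\xi'V}\big].
\]
The counterfactual joint law of $(\X(0),V,Z)$ in group $g$ is also identified.
\item[(b)] If $k<\infty$ and $\Lambda$ is a polynomial in $V$ of degree at most $k$, then
\[
\ATT(g,t)=\E[Y_t-Y_{g-1}\mid G=g]-\tau(\Lambda).
\]
\item[(c)] If $k<\infty$, $|L|\le B$ in group $g$, and $p$ is a polynomial of degree at most $k$ with $|\Lambda-p(V)|\le\epsilon$ almost surely among the never treated, then
\[
\big|\ATT(g,t)-\E[Y_t-Y_{g-1}\mid G=g]+\tau(p)\big|\le B\epsilon .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:id}. To recover Theorem 3 of CCPS, take no feedback and the default reference law. Then $\Lambda=1$ and $\P^*=\P$, and \eqref{mp4} implies PT(0). Since $\mathcal R1=1$, part (b) gives
\[
\tau=\E\Big[\E\big[\E[Y_t-Y_{g-1}\mid\X,Z,G=\infty]\bigm|\X_{1:g-1},W,Z,G=\infty\big]\Bigm|G=g\Big].
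\]
This is their formula, obtained without their Markov restriction. Setting $T=2$ gives their Theorem 2.

The case $k=1$ shows what changes under feedback. If $\Lambda$ is affine in $V$, then
\[
(\mathcal R\Lambda)(V)=\Lambda\big(V+\E_g^*[\bar V]-\E_\infty^*[\bar V],\,C\big).
\]
In the displacement example, one first shifts a non-displaced worker's earnings by the pre-treatment gap between the groups. One then weights that worker's earnings growth by how likely the worker's occupation path would have been at the shifted earnings. Higher-order terms in $\mathcal R$ make the same adjustment for gaps in variance, skewness, and so on.

\subsection{Sharpness}

Consider a design with $T=t=3$, $g=2$, full feedback, and no $W$ or $Z$. Let $X_1=X_2(0)=0$ and $Y_2(0)\in[-1,1]$. Let $X_3(0)$ be binary with
\[
\P\big(X_3(0)=1\mid H_2,G\big)=f(Y_2(0)),
\]
where $f:[-1,1]\to(0,1)$ is continuous. Take $K_3^*$ to be a fair coin, so that $\Lambda$ equals $2f$ or $2(1-f)$. Let $\mathcal E_j(f)$ be the uniform distance on $[-1,1]$ from $f$ to the polynomials of degree at most $j$.

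\begin{theorem}\label{thm:sharp}
Fix $f$ and $k<\infty$ in this design.
\begin{itemize}
\item[(a)] Suppose $\epsilon:=2\mathcal E_k(f)>0$. Let $p$ be the best uniform approximation of $\Lambda$ of degree at most $k$ in $Y_2(0)$, whose error is $\epsilon$. For every $B>0$, there are two observationally equivalent populations that satisfy Assumptions \ref{as:samp}--\ref{as:over}, PT($k$), and $|L|\le B$, with $\tau=\tau(p)+B\epsilon$ in one and $\tau=\tau(p)-B\epsilon$ in the other.
\item[(b)] Suppose $\mathcal E_{k+1}(f)>0$. There are two observationally equivalent populations that satisfy Assumptions \ref{as:samp}--\ref{as:over} and PT($k$), and also \eqref{mp4}, MP-7, and \eqref{fb}, whose values of $\ATT(2,3)$ differ by $2\mathcal E_{k+1}(f)$.
\end{itemize}
\end{theorem}

Part (a) shows that no estimand has a smaller worst-case error than the bound in Theorem \ref{thm:main}(c). Together with Theorem \ref{thm:main}(b), it also shows that PT($k$) guarantees identification in this design \emph{if and only if} $f$ is a polynomial of degree at most $k$. Part (b) shows that for any non-polynomial $f$, including probit and logit with a nonzero slope, no finite order is enough even when the parallel trends and dimension reduction assumptions of CCPS are added.

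\section{Estimation and Inference}\label{sec:est}

Theorem \ref{thm:main}(a) involves a deconvolution by an estimated distribution whose characteristic function may vanish. Estimation at the parametric rate is nevertheless possible for common feedback models, with the outcome distribution left nonparametric.

\begin{assumption}[Conditions for Estimation]\label{as:est}
Feedback is full, there is no $W$, and $Z$ is absorbed into $X_1$. Each $X_s(0)$ takes finitely many values, $|Y_s(0)|\le b$ for all $s$, and $\E[Y_t^2]<\infty$. The laws $K_s$ have mass functions $k_s(x_s\mid x_{1:s-1},y_{1:s-1};\theta_0)$ that are positive for outcomes in $[-b,b]$. Each $k_s$ extends to an entire function of $y_{1:s-1}$ and the finite-dimensional parameter $\theta$. The estimator $\hat\theta$ is asymptotically linear with a square-integrable influence function.
\end{assumption}

Probit, ordered probit, and linear probability models have entire mass functions. Logit models do not. Without $W$, changing the reference law multiplies $\Lambda$ by a function of $C$ and leaves $\E_a^*$ unchanged, so I take each $K_s^*$ to be uniform.

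Fix a covariate path $x$ whose initial value occurs in group $g$, and let $\Gamma_x(v;\theta):=\prod_{s=2}^Tk_s(x_s\mid x_{1:s-1},v_{1:s-1};\theta)$. The estimator is computed as follows.
\begin{enumerate}
\item Weight the never-treated units with path $x$ in proportion to $1/\Gamma_x(V_i;\hat\theta)$, with weights $w_i$ summing to one. Let $\hat\mu_\infty$ be the weighted empirical law of their $\bar V_i$.
\item Weight the units in group $g$ with pre-treatment path $x_{1:g-1}$ in proportion to $1/\prod_{s=2}^{g-1}k_s(\,\cdot\,;\hat\theta)$, with weights $w_j'$ summing to one.
\item Let $\hat\psi_x$ be the explicit solution, constructed in Lemma \ref{lem:bridge}, of
\[
\int\hat\psi_x(v+u)\,\hat\mu_\infty(du)=\Gamma_x(v;\hat\theta).
\]
\item Set $\hat\tau_x:=\sum_{i,j}w_iw_j'\,(Y_{it}-Y_{i,g-1})\,\hat\psi_x(V_i+\bar V_j)$.
\end{enumerate}
Let $\hat\pi(x_1)$ be the share of group $g$ with $X_1=x_1$. Define $\widehat{\ATT}(g,t)$ as the sample mean of $Y_t-Y_{g-1}$ in group $g$ minus $\sum_x\hat\pi(x_1)\hat\tau_x$.

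\begin{proposition}\label{prop:clt}
Under Assumptions \ref{as:samp}--\ref{as:est} and PT($\infty$), $\widehat{\ATT}(g,t)$ is asymptotically linear, and
\[
\sqrt n\big(\widehat{\ATT}(g,t)-\ATT(g,t)\big)\xrightarrow{d}\mathcal N(0,\Omega)\qquad\text{for some }\Omega<\infty .
\]
\end{proposition}

The estimator has no bandwidth or regularization parameter. If $\Omega>0$, subsampling with subsample size $m\to\infty$, $m/n\to0$, gives asymptotically valid confidence intervals (Politis and Romano 1994). The constants in the proof are large, and I make no claim about efficiency or finite-sample performance.

\section{Conclusion}\label{sec:conc}

When a bad control responds to past outcomes, parallel trends in means generally gives only bounds on effects after the adoption period. Point identification returns when the order of the parallel trends assumption matches the degree of the feedback. The theorem of CCPS is the case of degree zero, and a nonparametric model with additive fixed effects supports feedback of any form.

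\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ban, K., Z. Chen, and D. K\'edagni (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.
\item Belomestny, D., and A. Goldenshluger (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Annals of Statistics} 49.
\item Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.
\item Bonhomme, S., and U. Sauder (2011). Recovering distributions in difference-in-differences models: A comparison of selective and comprehensive schooling. \emph{Review of Economics and Statistics} 93.
\item Botosaru, I., and L. Liu (2026). Event studies with feedback. arXiv:2601.05493.
\item Caetano, C., B. Callaway, S. Payne, and H. Sant'Anna (2026). Difference-in-differences with ``bad controls.'' arXiv:2608.03881.
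\item Daw, J., and L. Hatfield (2018). Matching and regression to the mean in difference-in-differences analysis. \emph{Health Services Research} 53.
\item Dukes, O., Z. Shahn, J. Robins, and A. Rotnitzky (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Levin, B. Ya. (1980). \emph{Distribution of Zeros of Entire Functions}, revised edition. American Mathematical Society.
\item Malgrange, B. (1956). Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution. \emph{Annales de l'Institut Fourier} 6.
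\item Politis, D., and J. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Annals of Statistics} 22.
\item Renson, A., M. Hudgens, A. Keil, P. Zivich, and A. Aiello (2023). Identifying and estimating effects of sustained interventions under parallel trends assumptions. \emph{Biometrics} 79.
\item Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7.
\item Robins, J., M. Hern\'an, and B. Brumback (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} 11.
\item Schindl, K., J. Fry, F. Gunsilius, and L. Wasserman (2026). Parallel trends as a spectrum. arXiv:2610.31978.
\item Shahn, Z., O. Dukes, M. Shamsunder, D. Richardson, E. Tchetgen Tchetgen, and J. Robins (2022). Structural nested mean models under parallel trends assumptions. arXiv:2204.10291.
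\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Identification Proofs}\label{app:id}

By \eqref{eq:att}, it is enough to study $\tau$. In the proofs, $X_s$ and $Y_s$ denote untreated potential values. In every constructed population, $G$ equals $g$ or $\infty$ with probability $1/2$ each, and $X_s(g)=Y_s(g)=0$ for $s\ge g$. Two such populations are observationally equivalent if they share the never-treated law and the pre-treatment law of group $g$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:literal}}]
(a) By \eqref{mp4}, MP-7, and overlap, $m_s$ is a function of $(X_s,X_{s-1},Z)$ that is identified from the never treated. By \eqref{fb} and overlap, so is the law of $X_s$ given $(X_{s-1},Y_{s-1},Z)$.

Suppose the law of $(X_{s-1},Y_{s-1},Z)$ in group $g$ is identified, as it is for $s=g$. Then so is the law of $(X_s,X_{s-1},Y_{s-1},Z)$, and hence so is
\[
\E[Y_s\mid X_s,Z,G=g]=\E[Y_{s-1}+m_s\mid X_s,Z,G=g].
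\]
Taking $s=g$ identifies $\ATT(g,g)$. For a binary outcome, the display determines the law of $(X_s,Y_s,Z)$ in group $g$, and induction on $s$ finishes the argument.

(b) Given $G$, let $S$ be a fair sign and let $I$ be an independent Bernoulli($q_G$) variable, with $q_\infty=1/2$. Set $X_s=0$ for $s\le g$, $Y_s=S$ for $s<g$, and $Y_g=SI$. Given these variables and $G$, draw $X_{g+1}$ as Bernoulli with probability $1/4+Y_g^2/2$. Set $X_s=Y_s=X_{g+1}$ for $s>g$.

Condition \eqref{fb} and Assumption \ref{as:unc} hold by construction. Overlap holds because $dP_g/dP_\infty\le2$. Since $Y_g^2=I$, the sign $S$ is independent of $(I,C,G)$. Hence $\E[Y_s\mid C,G]=X_s$ for all $s$, which gives \eqref{mp4} and MP-7. The observed law does not depend on $q_g\in[0,1]$, while $\tau=1/4+q_g/2$ for every $t>g$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:bounds}}]
Let $\mathcal Q$ be the set of laws $Q\ll P_\infty$ under which $H_{g-1}$ has its observed law in group $g$, and $X_s$ given $H_{s-1}$ has law $K_s$ for $s\ge g$. This set is convex. Let $A(Q)$ be the finite vector with entries $\E_Q[\mathbf 1\{C=c\}(\Delta Y_s-m_s(c))]$, indexed by $c$ and $s\ge2$.

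Every admissible law for group $g$ lies in $\mathcal Q$ and has $A(Q)=0$. Conversely, take such a $Q$. Join it to the observed post-treatment variables of group $g$, independently given $H_{g-1}$, and leave the other groups unchanged. The resulting population is in the model and reproduces the data. The identified set is therefore the interval $\{\E_Q[L]:Q\in\mathcal Q,\ A(Q)=0\}$.

Run the recursion \eqref{eq:bell} from any bounded $J_T$. For $Q\in\mathcal Q$ we have $\E_Q[\bar J_s]=\E_Q[J_{s-1}]$, so
\begin{equation}\label{eq:gap}
\E[J_{g-1}\mid G=g]-\E_Q[J_T]=\sum_{s=g}^T\E_Q[\bar J_s-J_s].
\end{equation}
Each integrand is nonnegative because $Q\ll P_\infty$. Given $\delta>0$, draw each $Y_s$, $s\ge g$, from its never-treated law given $(H_{s-1},X_s)$, conditioned on the event $J_s\ge\bar J_s-\delta$. This event has positive conditional probability, so the construction defines a member of $\mathcal Q$ for which \eqref{eq:gap} is at most $T\delta$. Thus $\sup_{\mathcal Q}\E_Q[J_T]=\E[J_{g-1}\mid G=g]$. In particular,
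\begin{equation}\label{eq:lag}
\E[J^\gamma_{g-1}\mid G=g]=\sup_{Q\in\mathcal Q}\big\{\E_Q[L]+\gamma'A(Q)\big\}.
\end{equation}

Next, $0=A(P_g)$ lies in the relative interior of $A(\mathcal Q)$. Otherwise, some $\gamma$ has $\gamma'A(Q)\le0$ on $\mathcal Q$, with strict inequality somewhere. Apply \eqref{eq:gap} to $J_T=J_T^\gamma-L$. The supremum of $\E_Q[J_T]$ is zero and is attained at $P_g$, so each $\bar J_s-J_s$ vanishes $P_g$-almost surely. Since $Q\ll P_\infty\ll P_g$, it vanishes under every $Q\in\mathcal Q$. Then $\gamma'A(Q)=0$ on all of $\mathcal Q$, a contradiction.

The function $\varphi(a):=\sup\{\E_Q[L]:Q\in\mathcal Q,\ A(Q)=a\}$ is finite and concave on $A(\mathcal Q)$, so it has a supergradient at $0$. That is, some $\gamma$ satisfies $\varphi(a)+\gamma'a\le\varphi(0)$ for all $a$. For this $\gamma$, \eqref{eq:lag} equals $\varphi(0)$, and for every $\gamma$ it is at least $\varphi(0)$. This proves the formula for the supremum. Replacing $L$ by $-L$ gives the infimum.
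\end{proof}

\begin{lemma}\label{lem:weight}
Under Assumptions \ref{as:unc} and \ref{as:over}:
\begin{itemize}
\item[(i)] $\P^*$ is a probability measure equivalent to $\P$. Its density on $\sigma(H_s,G)$ is $\prod_{r=2}^s\lambda_r^{-1}$. Under $\P^*$, $X_s$ given $(H_{s-1},G)$ has law $K_s^*$.
\item[(ii)] If Assumption \ref{as:samp} also holds, the data determine $\Lambda$ almost surely, the $\P^*$-law of $(C,W,\mathbf Y)$ given $G=\infty$, and the $\P^*$-law of $(C,H_{g-1})$ given $G=g$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Assumptions \ref{as:unc} and \ref{as:over}(b), $0<\lambda_s<\infty$ almost surely, and for every measurable $\varphi\ge0$,
\[
\E\big[\lambda_s^{-1}\varphi(X_s,H_{s-1},G)\mid H_{s-1},G\big]=\int\varphi(x,H_{s-1},G)\,K_s^*(dx\mid\X_{1:s-1},W,Z).
\]
Taking $\varphi=1$ shows that $\prod_{r=2}^s\lambda_r^{-1}$ is a positive martingale with mean one for the filtration $\sigma(H_s,G)$. This gives the first two claims. General $\varphi$ gives the third.

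(ii) The never treated reveal all their untreated values. They therefore determine each $\lambda_s$, and their own $\P^*$-law, up to sets of values of $(C,V)$ that are null in their group. By Assumption \ref{as:over}(a), such sets are null in every group. In group $g$, $H_{g-1}$ is observed, so (i) determines its $\P^*$-law. Also by (i), the $\P^*$-law of $\X_{g:T}$ given $(H_{g-1},G)$ is the composition of $K_g^*,\dots,K_T^*$, because these kernels do not involve outcomes.
\end{proof}

\begin{lemma}\label{lem:transport}
Under Assumptions \ref{as:unc}, \ref{as:over}, and PT($k$), for almost every value of $C$ in group $g$,
\[
M_g=R\,M_\infty\qquad\text{and}\qquad N_{g,s}=R\,N_{\infty,s},\quad s=g,\dots,T.
\]
These identities hold through degree $k$ if $k<\infty$, and in a neighborhood of zero if $k=\infty$.
\end{lemma}

\begin{proof}
Because $\mathcal F$ is empty or contains $g-1$, we can write $\bar V=\Pi V$ for a fixed matrix $\Pi$. Let $\xi_{[r]}$ be the coordinate of $\xi$ that multiplies $Y_r$. Telescoping gives
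\[
\xi'(V-\bar V)=\sum_{s=g}^Tc_s(\xi)\,\Delta Y_s,\qquad c_s(\xi):=\sum_{r\in\mathcal F,\ r\ge s}\xi_{[r]}.
\]
For $u\in[0,1]$, put $\xi_u:=\Pi'\xi+u(\xi-\Pi'\xi)$, so that $\xi_u'V=\xi'\bar V+u\,\xi'(V-\bar V)$. Then
\[
\frac{d}{du}\log M_a(\xi_u)=\frac{\E_a^*\big[\xi'(V-\bar V)e^{\xi_u'V}\big]}{M_a(\xi_u)}=\sum_{s=g}^Tc_s(\xi)\frac{N_{a,s}(\xi_u)}{M_a(\xi_u)}.
\]
For $k=\infty$, this is an identity between analytic functions for small $\xi$. For finite $k$, it holds modulo terms of degree above $k$ in $\xi$, with coefficients that are polynomials in $u$. The formal operations are valid because $M_a(0)=1$ and $\xi_u$ is linear in $\xi$.

By PT($k$), the right side is the same for $a=g$ and $a=\infty$. Integrating over $u$ and exponentiating gives
\[
\frac{M_g(\xi)}{M_g(\Pi'\xi)}=\frac{M_\infty(\xi)}{M_\infty(\Pi'\xi)}.
\]
Since $M_a(\Pi'\xi)=\E_a^*[e^{\xi'\bar V}]$, this is $M_g=RM_\infty$. A second use of PT($k$) gives $N_{g,s}=M_gN_{\infty,s}/M_\infty=RN_{\infty,s}$.
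\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We have
\begin{equation}\label{eq:undo}
\tau=\E^*[L\Lambda\mid G=g]=\E^*\big[\E_g^*[L\Lambda]\bigm|G=g\big].
\end{equation}
The first equality uses $d\P=\Lambda\,d\P^*$ and $\P^*(G=g)=\P(G=g)$, from Lemma \ref{lem:weight}(i). The second is iterated expectations, which applies because $\E^*[|L|\Lambda]=\E|L|<\infty$. Summing Lemma \ref{lem:transport} over $s=g,\dots,t$ gives
\begin{equation}\label{eq:key}
\E_g^*\big[Le^{\xi'V}\big]=R(\xi)\,\E_\infty^*\big[Le^{\xi'V}\big].
\end{equation}
Since $\bar V$ is a function of $H_{g-1}$, Lemma \ref{lem:weight}(ii) and overlap identify the right side for almost every $C$ in group $g$.

(a) The left side of \eqref{eq:key} is the Laplace transform of the signed measure $\sigma_C:=\E_g^*[L\mathbf 1\{V\in\cdot\}]$, and it converges absolutely near zero. Such a transform extends analytically to all purely imaginary $\xi$, so it determines the measure. Also $\E_g^*[L\Lambda]=\int\Lambda(v,C)\sigma_C(dv)$, so \eqref{eq:undo} gives the formula. In the same way, $M_g=RM_\infty$ identifies the $\P^*$-law of $V$ given $(C,G=g)$, and hence that of $(C,V)$ given $G=g$. Multiplying by $\Lambda$ gives the $\P$-law.

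(b) and (c). Take a multi-index $\beta$ with $|\beta|\le k$. Comparing the coefficients of $\xi^\beta$ in \eqref{eq:key} gives
\[
\E_g^*[LV^\beta]=\sum_{\alpha\le\beta}R_\alpha\frac{\beta!}{(\beta-\alpha)!}\,\E_\infty^*[LV^{\beta-\alpha}].
\]
By linearity, $\E_g^*[Lp(V)]=\E_\infty^*[L(\mathcal Rp)(V)]$ for every $p$ of degree at most $k$. Taking $p=\Lambda$ in \eqref{eq:undo} proves (b). For (c), overlap implies $|\Lambda-p(V)|\le\epsilon$ in group $g$ as well. Hence $Lp(V)$ is $\P^*$-integrable in that group, and
\[
|\tau-\tau(p)|=\big|\E^*[L(\Lambda-p(V))\mid G=g]\big|\le B\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:model}}]
Assumption \ref{as:unc} is immediate. The proof of Lemma \ref{lem:weight}(i) applies with $(G,\eta,\varepsilon)$ in place of $G$. Under $\P^*$, therefore, $(H_1,G,\eta,\varepsilon)$ keeps its original law, and the law of $\X_{2:T}$ given these variables depends only on $(X_1,W,Z)$. It follows that
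\[
\varepsilon\ind(\eta,W,G,\X_{2:T})\mid X_1,Z\qquad\text{under }\P^*.
\]
Write $V=V_1+V_2$, where $V_1:=(W,\eta,\dots,\eta)$ and $V_2:=(0,u_1,\dots,u_{T-1})$. Given $(C,G)$, the pair $(V_2,\Delta Y_s)$ is a function of $\varepsilon$. It is thus independent of $V_1$, and its law does not depend on $G$. By Fubini's theorem, the moment condition passes to the two independent parts. The factor $\E_a^*[e^{\xi'V_1}]$ then cancels, leaving
\[
\frac{N_{a,s}(\xi)}{M_a(\xi)}=\frac{\E^*[\Delta Y_se^{\xi'V_2}\mid C]}{\E^*[e^{\xi'V_2}\mid C]},
\]
which does not depend on $a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Suppose $\mathcal E_j(f)>0$. By the Hahn--Banach and Riesz theorems, some signed measure on $[-1,1]$ of total variation one annihilates the polynomials of degree at most $j$ and integrates $f$ to $\mathcal E_j(f)$. It has total mass zero, so it equals $(\nu_+-\nu_-)/2$ for mutually singular probability measures $\nu_\pm$. These have the same moments through order $j$. Let $\nu:=(\nu_++\nu_-)/2$, and let $h$ be a function with values $\pm1$ such that $h\,d\nu=d(\nu_+-\nu_-)/2$.

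In this design $\lambda_2=1$. By Lemma \ref{lem:weight}(i), the $\P^*$-law of $V=(Y_1,Y_2)$ given $(C,G)$ equals its $\P$-law given $G$. Reweighting also preserves the law of $Y_3$ given $(C,V,G)$, because $\Lambda$ is a function of $(C,V)$.

(a) Take $j=k$. In both groups let $Y_1=Y_2\sim\nu$ and $Y_3=Y_2+B(2X_3-1)S$. Among the never treated, $S$ is an independent fair sign. In group 2, $S=h(Y_1)$ in one population and $S=-h(Y_1)$ in the other. The two populations are observationally equivalent, satisfy Assumptions \ref{as:samp}--\ref{as:over}, and have $|L|=B$.

We have $N_{a,2}=0$ for both groups and $N_{\infty,3}=0$. Through degree $k$, the coefficients of $N_{g,3}$ are multiples of $\int y^ih\,d\nu$ with $i\le k$, and these integrals vanish. So PT($k$) holds. Since $L$ has mean zero given $(C,V)$ among the never treated, $\tau(p)=0$. Finally,
\[
\tau=\pm B\int(2f-1)h\,d\nu=\pm2B\mathcal E_k(f)=\pm B\epsilon .
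\]

(b) Take $j=k+1$. Let $Y_2\sim\nu$ among the never treated. In group 2, let $Y_2\sim\nu_+$ in one population and $Y_2\sim\nu_-$ in the other. In every group, let $Y_1\in\{-1,1\}$ satisfy $\E[Y_1\mid Y_2,G]=Y_2$, and let $Y_3=Y_2+X_3$. The measures $\nu_\pm$ have the same mean, so they give the same law of $Y_1$, and the populations are observationally equivalent. Overlap holds because $d\nu_\pm/d\nu\le2$. Assumption \ref{as:unc} and \eqref{fb} hold by construction.

Since $X_3\ind Y_1\mid Y_2,G$, we have $\E[\Delta Y_2\mid C,G]=0$. Together with $\Delta Y_3=X_3$, this gives \eqref{mp4}, MP-7, and PT($k$) for $s=3$. The moment $\E[Y_1^iY_2^l\mid G]$ equals $\E[Y_2^l\mid G]$ for even $i$ and $\E[Y_2^{l+1}\mid G]$ for odd $i$. All moments of $V$ through order $k+1$ therefore agree across groups, which gives PT($k$) for $s=2$. The two values of $\tau$ are $\int f\,d\nu_\pm$, and they differ by $2\mathcal E_{k+1}(f)$.
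\end{proof}

\section{Estimation Proofs}

The next lemma uses the minimum modulus theorem (Levin 1980, Chapter I, Theorem 11), which reads as follows. Let $h$ be holomorphic on $|z|\le2er_0$ with $h(0)=1$, and let $0<\kappa\le3e/2$. Then, on $|z|\le r_0$ and outside a family of discs whose radii sum to at most $4\kappa r_0$,
\[
\log|h(z)|\ge-\Big(2+\log\frac{3e}{2\kappa}\Big)\log\max_{|w|=2er_0}|h(w)|.
\]
Below, $\avg$ denotes the uniform average over a circle or a product of circles.

\begin{lemma}\label{lem:bridge}
For every probability measure $\mu$ on $[-b,b]^d$ and every entire function $F$ on $\mathbb C^d$, the function $\psi$ defined by \eqref{eq:phi} and \eqref{eq:psi} is entire and satisfies $\int\psi(v+u)\mu(du)=F(v)$. If $\mu_n\to\mu$ weakly and $F_n\to F$ locally uniformly, then $\psi_n\to\psi$ locally uniformly.
\end{lemma}

\begin{proof}
First consider $F(v)=e^{\xi'v}$ with $\xi\in\mathbb C^d$. Let $h(z):=\int e^{z\xi'u}\mu(du)$ and $\ell(r):=\min_{|z|=r}|h(z)|$. Then $h(0)=1$ and $|h(z)|\le e^{b|z||\xi|_1}$. Apply the minimum modulus theorem with $r_0=3$ and $\kappa=1/48$. The excluded discs have total diameter at most $1/2$, so the radii $r\in[2,3]$ whose circles avoid them have measure at least $1/2$. With $c:=48eb$, this gives
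\begin{equation}\label{eq:minmod}
\int_2^3\ell(r)^2dr\ge\tfrac12e^{-2c|\xi|_1}.
\end{equation}
Define
\begin{equation}\label{eq:phi}
\phi_\xi(v):=\Big(\int_2^3\ell(r)^2dr\Big)^{-1}\int_2^3\avg_{|z|=r}\Big[\frac{\ell(r)^2}{h(z)}\,\frac{z}{z-1}\,e^{z\xi'v}\Big]dr,
\end{equation}
where $\ell(r)^2/h(z)$ is set to zero if $h(z)=0$. Replacing $v$ by $v+u$ and integrating against $\mu(du)$ cancels $h(z)$. Cauchy's formula at $z=1$ then yields $\int\phi_\xi(v+u)\mu(du)=e^{\xi'v}$.

On the circles in \eqref{eq:phi}, $|\ell^2/h|\le\ell$ and $|z/(z-1)|\le2$. By the Cauchy--Schwarz inequality and \eqref{eq:minmod}, for $|v|_\infty\le\rho$,
\begin{equation}\label{eq:phibound}
|\phi_\xi(v)|\le2e^{3\rho|\xi|_1}\Big(\int_2^3\ell(r)^2dr\Big)^{-1/2}\le3e^{(3\rho+c)|\xi|_1}.
\end{equation}
Both $h(z)$ and $\ell(|z|)$ are jointly continuous in $(\mu,\xi,z)$. So is $\ell^2/h$, including at zeros of $h$, because $|\ell^2/h|\le|h|$. Hence $\phi_\xi(v)$ is jointly continuous in $(\mu,\xi,v)$ and entire in $v$.

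Now let $F(v)=\sum_\alpha F_\alpha v^\alpha$. For $|\alpha|=j\ge1$, the monomial $v^\alpha$ is the average of $\alpha!\,\xi^{-\alpha}e^{\xi'v}$ over $|\xi_1|=\dots=|\xi_d|=j$. Accordingly, define
\begin{equation}\label{eq:psi}
\psi(v):=F_0+\sum_{\alpha\ne0}F_\alpha\avg_{|\xi_1|=\dots=|\xi_d|=|\alpha|}\big[\alpha!\,\xi^{-\alpha}\phi_\xi(v)\big].
\end{equation}
Since $\alpha!\le j^j$, \eqref{eq:phibound} bounds the term indexed by $\alpha$ by $3|F_\alpha|e^{(3\rho+c)d|\alpha|}$ on $|v|_\infty\le\rho$. By Cauchy's estimates, $|F_\alpha|\le A^{-|\alpha|}\sup_{|v|_\infty\le A}|F(v)|$ for every $A>0$. Taking $A$ large shows that the series converges absolutely and locally uniformly. The convergence is uniform in $\mu$ and along any locally uniformly convergent sequence $F_n$. Termwise integration gives the equation, and dominated convergence gives continuity.
\end{proof}

By symmetry under complex conjugation, $\psi$ is real on $\mathbb R^d$ whenever $F$ is.

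\begin{proof}[\textbf{Proof of Proposition \ref{prop:clt}}]
Let $\pi(x_1):=\P(X_1=x_1\mid G=g)$, and fix a path $x$ with $\pi(x_1)>0$. At $C=x$, let $\mu_a$ be the $\P^*$-law of $\bar V$ in group $a$, and let $\sigma_a:=\E_a^*[L\mathbf 1\{V\in\cdot\}]$. Write $\Gamma$ and $\hat\Gamma$ for $\Gamma_x$ at $\theta_0$ and $\hat\theta$. Since $\P^*(C=x\mid G=g)\Lambda(v,x)=\pi(x_1)\Gamma(v)$, \eqref{eq:undo} gives
\[
\tau=\sum_x\pi(x_1)\tau_x,\qquad\tau_x:=\int\Gamma\,d\sigma_g .
\]
By \eqref{eq:key} and uniqueness of Laplace transforms, $\sigma_g*\mu_\infty=\sigma_\infty*\mu_g$.

Let $\hat\sigma_\infty$, $\hat\mu_\infty$, and $\hat\mu_g$ be the weighted empirical counterparts from steps 1 and 2, so that $\hat\tau_x=\int\hat\psi_x\,d(\hat\sigma_\infty*\hat\mu_g)$. The cells they use have positive probability, by overlap and positivity of $k_s$. Step 3 gives $\int\hat\psi_x\,d(\sigma_g*\hat\mu_\infty)=\int\hat\Gamma\,d\sigma_g$. Combining these identities gives the exact decomposition
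\begin{align}
\hat\tau_x-\tau_x={}&\int\hat\psi_x\,d\Big[(\hat\sigma_\infty-\sigma_\infty)*\hat\mu_g+\sigma_\infty*(\hat\mu_g-\mu_g)-\sigma_g*(\hat\mu_\infty-\mu_\infty)\Big]\nonumber\\
&+\int(\hat\Gamma-\Gamma)\,d\sigma_g.\label{eq:dec}
\end{align}
The last term is asymptotically linear by the delta method.

Let $\nu$ be any of $\sigma_\infty,\mu_g,\mu_\infty$, and let $\E_n$ denote the sample mean. Then
\[
\int\varphi\,d\hat\nu=\frac{\E_n[\omega(\hat\theta)\,S\,\varphi(U)]}{\E_n[\omega(\hat\theta)]}.
\]
Here $U\in\{V,\bar V\}$ lies in $[-b,b]^d$, $S\in\{1,L\}$ is bounded, and $\omega(\theta)$ is the cell indicator times the inverse probability weight. Near $\theta_0$, $\omega$ and its first two derivatives are bounded. By Lemma \ref{lem:weight}, the population version of the ratio at $\theta_0$ is $\int\varphi\,d\nu$. For fixed bounded $\varphi$, a Taylor expansion therefore shows that $\int\varphi\,d(\hat\nu-\nu)$ is asymptotically linear.

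For entire $\varphi$, let $\|\varphi\|$ be the supremum of $|\varphi|$ over the complex polydisc of radius $2b$. The Taylor coefficients of $\varphi$ are at most $\|\varphi\|(2b)^{-|\alpha|}$ in modulus. Hence
\[
\E\sup_{\|\varphi\|\le1}\big|(\E_n-\E)[\omega(\theta_0)S\varphi(U)]\big|
\le\sum_\alpha(2b)^{-|\alpha|}\,\E\big|(\E_n-\E)[\omega(\theta_0)SU^\alpha]\big|
\le\frac{2^d\|\omega(\theta_0)S\|_\infty}{\sqrt n}.
\]
Replacing $\theta_0$ by $\hat\theta$ and estimating the denominator add terms that are $O_p(n^{-1/2})$ uniformly over $\|\varphi\|\le1$. Thus
\begin{equation}\label{eq:unif}
\sup_{\|\varphi\|\le1}\Big|\int\varphi\,d(\hat\nu-\nu)\Big|=O_p(n^{-1/2}).
\end{equation}

In particular, all moments of $\hat\mu_\infty$ converge, so $\hat\mu_\infty\to\mu_\infty$ weakly in probability. By Lemma \ref{lem:bridge}, $\hat\psi_x$ converges locally uniformly in probability to the solution $\psi_x$ built from $(\mu_\infty,\Gamma)$.

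Each of the first three terms in \eqref{eq:dec} has the form $\pm\int\hat\varphi\,d(\hat\nu-\nu)$. In each, $\hat\varphi(v)$ is the integral of $\hat\psi_x(v+\cdot)$ against $\hat\mu_g$, $\sigma_\infty$, or $\sigma_g$. Let $\varphi$ be the same integral with $\psi_x$ and $\mu_g$ in place of $\hat\psi_x$ and $\hat\mu_g$. Then $\|\hat\varphi-\varphi\|=o_p(1)$. This follows from the convergence of $\hat\psi_x$ and, for the first term, from \eqref{eq:unif} applied to the functions $\psi_x(v+\cdot)$ with $|v|_\infty\le2b$, whose norms are uniformly bounded. By \eqref{eq:unif}, replacing $\hat\varphi$ by $\varphi$ changes each term by $o_p(n^{-1/2})$.

Each $\hat\tau_x$ is therefore asymptotically linear with a square-integrable influence function. The same holds for $\hat\pi$ and for the sample mean of the observed outcome change in group $g$. There are finitely many paths, so the delta method and the central limit theorem give the result.
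\end{proof}

\end{document}
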